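\documentclass{article}
\usepackage{hyperref}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\poly}{poly}

\title{Which transformers can be made completely uniform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a compactness theorem for softmax transformers. If for every $N$ some transformer of bounded size recognizes a language on the words of length at most $N$, then one completely uniform transformer, whose weights and positional encoding are both independent of the input length, recognizes it on all words. With ``exactly $N$'' in place of ``at most $N$'' this is false: some language is recognizable with a length-dependent positional encoding, but by no completely uniform transformer of any depth, even in exact real arithmetic. Still, the dependence on the length can be removed from every transformer of polynomial precision whose language is regular or invariant under appending zeros. Kozachinskiy and Steifer had removed it for parity.
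\end{abstract}

\section{Introduction}
The claim that a transformer~\cite{vaswani} recognizes a formal language has several meanings in the literature. Some constructions choose the parameters after a bound $N$ on the input length is given, and many let the positional encoding depend on the exact length $n$ (see~\cite[Section 2.3]{cookbook}). For example, responding to the limitations found by Hahn~\cite{hahn}, Chiang and Cholak~\cite{cc} recognized parity with the help of the encoding $i/n$. Kozachinskiy and Steifer~\cite{ks} then gave a \emph{completely uniform} transformer for parity, in which nothing depends on the length. Later, with Wa{\l}\k{e}ga~\cite{ksw}, they gave one that also works under the causal mask.

However, these constructions are tailored to one language. Length-independent constructions are also known for certain temporal logics~\cite{ysca} and for unary languages~\cite{dooley}, while the construction of Dooley et al.~\cite{dooley} for permutation-invariant binary languages uses the length. Svete et al.~\cite{svete} compare fixed and logspace-uniform weights, but on inputs padded to an arbitrary polynomial length. This leaves the general question: is complete uniformity a real restriction, or can it always be achieved?

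In this paper, we show that the answer depends on which of the two kinds of dependence is to be removed. The dependence on a \emph{bound} on the length can always be removed. Transformers of bounded size for longer and longer context windows, with unrelated weights and positional encodings, can be merged into one completely uniform transformer (Theorem~\ref{thm_compact}). Passing to a limit does not prove this, because the parameters may diverge and the outputs may tend to $0$. (Huang et al.~\cite{huang} do pass to a limit, under precision and norm constraints, and their limit objects form a different model.) At polynomial precision, the same theorem holds under the causal mask (Theorem~\ref{thm_mask}).

The dependence on the \emph{exact} length cannot always be removed, no matter how many layers and dimensions we add (Theorem~\ref{thm_sep}). This lower bound assumes nothing about precision, confidence, or the growth of the positional encoding. A direct count does not give it, since the known bounds on the capacity of real-valued softmax transformers are too far apart. We show instead that the dependence on the length raises the exponent of this capacity by one, whatever the exponent is.

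We also show when, and at what cost, the dependence on the exact length can be removed. At polynomial precision, it can be removed whenever the language is regular or invariant under appending zeros (Theorem~\ref{thm_regular}). Parity has both properties, so the result of~\cite{ks}, apart from its number of layers, is an instance of a general fact. For an arbitrary language, it suffices to pad the input to length $n^2$ (Theorem~\ref{thm_pad}). Quadratic padding is needed already for a 1-layer transformer, unless the simulating transformer has superexponential precision (Theorem~\ref{thm_quadratic}).

It remains open whether the precision assumptions in Theorems~\ref{thm_regular}, \ref{thm_mask} and~\ref{thm_quadratic} can be dropped. Our separating languages are not explicit, and the proof of Theorem~\ref{thm_sep} does not tell how many layers its language needs. As in~\cite{ks}, we do not bound the growth of the positional encodings that we construct.

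\section{Preliminaries}
We use the model of~\cite{ks}. Words are binary and non-empty, and $\log$ is to base $2$. For sequences of queries $q_i$, keys $k_i$ and values $v_i$, where $i=1,\ldots,n$, write
\[\Att(q,k,v)_i=\frac{\sum_{j=1}^n e^{\langle q_i,k_j\rangle}v_j}{\sum_{j=1}^n e^{\langle q_i,k_j\rangle}}.\]
The numbers $\langle q_i,k_j\rangle$ are called logits. A layer of dimension $d$ consists of matrices $Q,K,O\in\mathbb{R}^{d\times d}$ and a ReLU network $\mathcal{N}\colon\mathbb{R}^d\to\mathbb{R}^d$ that ends with an affine map. It replaces $f_1,\ldots,f_n\in\mathbb{R}^d$ by the vectors $\mathcal{N}(f_i+Oa_i)$, where $a=\Att(Qf,Kf,f)$.

A transformer $T$ consists of finitely many layers, a letter embedding $\ell\colon\{0,1\}\to\mathbb{R}^d$ and a positional encoding $p\colon\mathbb{N}\to\mathbb{R}^d$. On a word $x$, it applies its layers to the vectors $\ell(x_i)+p(i)$. The output $T(x)$ is the first coordinate in the first position. The \emph{weights} of $T$ are all its parameters except $p$. Its \emph{shape} consists of $d$, the number of layers, and the depths and widths of the ReLU networks. There are countably many shapes. In a \emph{decoder}, the sums in $\Att$ run over $j\le i$, and the output is read in the last position.

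\begin{definition}
A transformer $T$ is correct on a word $x$ for a language $L$ if either $x\in L$ and $T(x)>0$, or $x\notin L$ and $T(x)<0$. The language $L$ is recognizable
\begin{itemize}
\item by a \emph{completely uniform transformer} if one transformer is correct on all words;
\item by a \emph{non-uniform family} if there are transformers $T_1,T_2,\ldots$ of the same shape such that $T_n$ is correct on all words of length $n$;
\item with a \emph{length-dependent positional encoding} if, in addition, all $T_n$ have the same weights.
\end{itemize}
\end{definition}

We say that $T$ has \emph{precision} $b\ge2$ on a finite set of words if its weights and the entries of $p$ used on these words are at most $2^b$ in absolute value, and $|T(x)|\ge2^{-b}$ for each of these words. The arithmetic is always exact. A non-uniform family has polynomial precision if $T_n$ has precision $\poly(n)$ on $\{0,1\}^n$.

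For a function $M\colon\mathbb{N}\to\mathbb{N}$ with $M(n)\ge n$, let $x^M$ be the prefix of $x100\ldots$ of length $M(|x|)$. A transformer recognizes $L$ \emph{with padding $M$} if $T(x^M)>0$ for $x\in L$ and $T(x^M)<0$ for $x\notin L$. For $M(n)=n$, this is ordinary recognition.

ReLU networks can compute the identity. Hence several transformers can be run one after another on disjoint sets of coordinates. In particular, allowing several heads per layer would not change any of these classes. We will switch values off with the network
\[\cut(z,u)=\ReLU(z-u)-\ReLU(-z-u),\]
which equals $z$ if $u=0$, and $0$ if $u\ge|z|$. We also need three simple facts.

\begin{lemma}[{\cite[Lemma 1]{ks}}]\label{lem_fn}
For every $f\colon\mathbb{N}\to\mathbb{R}^d$, one layer with a suitable positional encoding computes $f(n)$ in all positions of every word of length $n$.
\end{lemma}
\begin{proof}
Take the uniform average of the encoding $if(i)-(i-1)f(i-1)$, where $f(0)=0$.
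\end{proof}

\begin{lemma}\label{lem_short}
For every transformer $T$ and every $n_0$, some transformer agrees with $T$ on all words of length at least $n_0$ and takes any prescribed values on the shorter words. The same holds for decoders and for length-dependent positional encodings.
\end{lemma}
\begin{proof}
Compute $n$ and $c=\frac1n\sum_j\min\{2^j,2^{n_0}x_j\}$ in the output position. For $n<n_0$, the pair $(n,c)$ determines $x$. Add to the output a ReLU network in $(n,c)$ that takes the required values on these finitely many pairs and vanishes for $n\ge n_0$.
\end{proof}

\begin{lemma}\label{lem_stable}
Let the weights and the positional encoding of a transformer or a decoder be bounded by $2^b$ on a given word, where $b\ge2$. Suppose that in every layer an error of at most $\eta\le1$ is added to each coordinate of each $a_i$. Then all vectors have entries bounded by $2^{O(b)}$, and the output changes by at most $2^{O(b)}\eta$. The constants depend only on the shape.
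\end{lemma}
\begin{proof}
The first claim follows by induction, since $a_i$ is a convex combination of the $f_j$. The derivative of the attention weight $w_j$ along a change $\delta$ of the logits is $w_j(\delta_j-\sum_kw_k\delta_k)$. So the map from logits to attention weights is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, for any length. Thus each layer is $2^{O(b)}$-Lipschitz in $\ell_\infty$ on inputs bounded by $2^{O(b)}$, which gives the second claim.
\end{proof}

\section{Construction}
The construction has two steps. First, we move everything that depends on the length from the weights to the positional encoding. Second, we merge infinitely many positional encodings into one.

For the first step, let $m$ range over some set of integers $m\ge4$. For each $m$, let $X_m$ be a finite set of words of length at least $m$. An \emph{array} $z$ assigns a real number $z_i(x)$ to every $m$, every $x\in X_m$ and every position $i$ of $x$. It is a \emph{table} if this number depends only on $m$ and $i$. A vector-valued array is a tuple of a constant number of arrays. A \emph{scheme} is a transformer whose positional encoding is left unspecified.

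\begin{definition}
A scheme \emph{simulates} an array $z$ if for every $m$ and every $\varepsilon>0$ there is a positional encoding with which, for all $x\in X_m$ and all $i$, the first output coordinate in position $i$ is within $\varepsilon$ of $z_i(x)$. In this case $z$ is called \emph{simulable}.
\end{definition}

The input bits $x_i$ are simulable, and a single scheme simulates all tables. As each $X_m$ is finite and all operations are continuous, we have two principles.
\begin{description}
\item[Composition.] Applying $\Att$ or a fixed ReLU network to simulable arrays gives a simulable array. Its scheme depends only on the operation and on the schemes of the arguments.
\item[Limit.] If \emph{one} scheme simulates $z^H$ for all $H\ge1$, and $z^H\to z$ pointwise as $H\to\infty$, then this scheme simulates $z$.
\end{description}

The gadgets in the next lemma are mostly familiar. Obtaining polynomials as limits is classical in approximation theory~\cite{pinkus}, and the lookup (d) is used in~\cite{barcelo,ysca}. Liu, Andoni and Hsu~\cite{universal} give another way of moving the weights of a transformer into the embedding of a fixed one.

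\begin{lemma}\label{lem_tools}
If $z,z',q,k,v,t$ are simulable, then so are:
\begin{enumerate}
\item[(a)] $z_iz_i'$, and $P_m(z_i)$ for any real polynomials $P_m$ of degree at most $m-2$, by a scheme that does not depend on the polynomials;
\item[(b)] $\sum_je^{\langle q_i,k_j\rangle}v_j$, provided that $k_1=0$ and $v_1=0$;
\item[(c)] $\max_j\langle q_i,k_j\rangle$;
\item[(d)] $z_{t_i}$, provided that $t_i\in\{1,\ldots,|x|\}$;
\item[(e)] $\Att(q,k,v)$ with both sums restricted to $j\le t$, provided that $t\in\{1,\ldots,|x|\}$ is the same in all positions.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $k_1=0$ and $v_1=0$. Add $\ln H$ to the logit of position $1$, using one more coordinate in the queries and the keys, and use the values $Hv_j$. Attention gives
\begin{equation}\label{eq_sum}
\frac{H\sum_je^{\langle q_i,k_j\rangle}v_j}{H+\sum_{j\ge2}e^{\langle q_i,k_j\rangle}}\ \longrightarrow\ \sum_je^{\langle q_i,k_j\rangle}v_j\qquad\text{as }H\to\infty.
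\end{equation}
If $v$ is a table, then so is $Hv$. This proves (b) when $k$ and $v$ are tables, with a scheme that does not depend on them.

For (a), expand
\[P_m\bigl(H(e^{z_i/H}-1)\bigr)=\sum_{r=0}^{m-2}w_re^{rz_i/H},\]
where the coefficients $w_r$ depend only on $P_m$ and $H$. This is a sum of the kind just considered: the query is $z_i$, position $r+2$ has key $r/H$ and value $w_r$, and all other keys and values are $0$. Its limit is $P_m(z_i)$. Since $m\ge4$, we get squares, and hence products by $4zz'=(z+z')^2-(z-z')^2$. We also get multiplication by $H$ with a scheme independent of $H$. So \eqref{eq_sum} proves (b) in general.

The array in (c) is the limit of $\langle q_i,\Att(Hq,k,k)_i\rangle$. For (d), use the values $z_j$ and the logits $H(2t_ij-j^2)$, whose unique maximum is at $j=t_i$. For (e), add $-H\cdot\ReLU(j-t)$ to the logits. In both cases, let $H\to\infty$.
\end{proof}

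In particular, the length $n=\max_j j$ is simulable. So are indicators of equalities and inequalities between simulable integer-valued arrays, as ReLU networks compute them.

We turn to the second step. The difficulty is that a fixed position takes part in words of all lengths, so it needs infinitely many different encodings. We let it fetch a correction from a later position.

\begin{lemma}\label{lem_glue}
Let $m$ range over all sufficiently large powers of two, and let $X_m$ consist of words with lengths in $[2m,4m)$. Let $z$ be a simulable array such that $z_1(x)$ is never $0$. Then there is a single transformer $T$ such that $T(x)$ has the sign of $z_1(x)$ for all $m$ and all $x\in X_m$.
\end{lemma}
\begin{proof}
Take a scheme for $z$. For every $m$, there is an encoding $p_m$ with which it outputs the right sign on $X_m$. By continuity, there is $\delta_m>0$ such that this remains true if each vector $p_m(i)$ is changed by at most $\delta_m$. It is enough to construct three initial layers, with one positional encoding, that compute $p_m(i)$ up to $\delta_m$ in every position $i$ whenever $2m\le n<4m$.

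Split the numbers $m$ into two \emph{tracks} according to the parity of $\log m$. Each track gets its own coordinates and its own layer. Fix a track. Its intervals $[m,4m)$ are disjoint, so we can put into the positional encoding the vectors
\[u(i)=p_m(i)\qquad\text{for }m\le i<4m,\]
with $u(i)=0$ before the first interval. For each $m$ of the track and each $r=1,\ldots,m$, give position $m-1+r$
\[\text{the key }H_m\cdot(2r,-r^2)\qquad\text{and the value }p_m(r)-u(r).\]
All other positions get key $0$ and value $0$. Position $i$ has the query $(i,1)$ and adds the result of attention to $u(i)$.

Let $m$ belong to the track and let $2m\le n<4m$. The word contains all the positions $m-1+r$, and no position whose key involves a larger member of the track. Among the logits $H_m(2ri-r^2)$, the unique largest one has $r=\min\{i,m\}$, and it is at least $H_m$. The remaining logits do not depend on $H_m$. Therefore, as $H_m\to\infty$, the vector computed in position $i$ tends to
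\[u(i)+p_m(r)-u(r),\qquad r=\min\{i,m\}.\]
For $i\le m$ this is $p_m(i)$. For $i>m$ it is also $p_m(i)$, because $u(i)=p_m(i)$ and $u(m)=p_m(m)$. We choose the numbers $H_m$ in increasing order of $m$, each so large that the error is at most $\delta_m$.

It remains to select the track. In the third layer, use Lemma~\ref{lem_fn} to compute a number $f(n)$ for each track. It is $0$ if $n\in[2m,4m)$ for some $m$ of this track. Otherwise, it exceeds the absolute values of all entries that this track computes at length $n$. Apply $\cut(\cdot,f(n))$ to these entries and add up the two tracks.
\end{proof}

\begin{theorem}\label{thm_compact}
A language is recognizable by a completely uniform transformer if and only if there is a shape such that, for every $N$, some transformer of this shape is correct on all words of length at most $N$.
\end{theorem}
\begin{proof}
The condition is clearly necessary. Conversely, let $T_N$ be such transformers. For a power of two $m\ge4$, let $X_m$ be the set of all words with lengths in $[2m,4m)$, and run $T_{4m}$ on $X_m$. As the shape is fixed, this computation is one fixed sequence of operations on arrays. It starts with the input bits and with tables. Each operation is $\Att$, ReLU, addition, or multiplication by a weight, which is a number depending only on $m$. By composition and Lemma~\ref{lem_tools}(a), the output is simulable. Apply Lemma~\ref{lem_glue}, and correct the short words by Lemma~\ref{lem_short}.
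\end{proof}

Now suppose that $T_N$ is only correct on words of length exactly $N$. For many languages, we can replace the input by an equivalent longer word whose length is close to a power of two. The obstacle is that this word has more letters than we have positions, so its softmax is not one of our softmaxes. We compute the numerator and the denominator separately and then divide. The division is the only step that needs a bound on the precision.

\begin{lemma}\label{lem_virtual}
Let $T_1,T_2,\ldots$ be a non-uniform family of polynomial precision. For every $m$, let $N=N(m)\le5m$, and let $y(x)$ be a word of length $N$ for each $x\in X_m$. Assume that the array $y(x)_{t_i}$ is simulable for every table $t$ with values in $\{1,\ldots,N\}$. Then there is a simulable array $z$ such that $z_1(x)$ has the sign of $T_N(y(x))$.
\end{lemma}
\begin{proof}
We call the positions of $y(x)$ \emph{virtual}. Give every position of $x$ seven \emph{slots}. Since $N\le7(m-1)$, we can assign to the virtual positions distinct slots in positions $2,\ldots,m$, in a way that depends only on $m$. We keep the current vectors $f_1,\ldots,f_N$ of $T_N$ in seven vector-valued arrays, one per slot. Whenever necessary, we multiply by a table to put $0$ in the empty slots. The initial vectors are simulable by assumption. Affine maps and ReLU are handled as in Theorem~\ref{thm_compact}.

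Consider attention. Let $q_i$ be the query in a given slot of position $i$, and let $k_1,\ldots,k_N$ be the virtual keys. We first simulate
\[\mu_i=\max_{t\le N}\langle q_i,k_t\rangle.\]
To do this, apply Lemma~\ref{lem_tools}(c) to each of the seven arrays of keys, subtracting a sufficiently large number, depending on $m$, from the logits of the empty slots. Then take the maximum of the seven results. Next, we simulate
\[Z_i=\sum_{t\le N}e^{\langle q_i,k_t\rangle-\mu_i},\qquad S_i=\sum_{t\le N}e^{\langle q_i,k_t\rangle-\mu_i}f_t.\]
Here we apply Lemma~\ref{lem_tools}(b) to each slot, with queries $(q_i,-\mu_i)$ and keys $(k_t,1)$, and with zero keys and values in the empty slots. Note that all slots of position $1$ are empty.

The result of attention is $S_i/Z_i$, and $1\le Z_i\le N$. Set $r=1-Z_i/N$, $D=m-2$ and $G(r)=1+r+\ldots+r^{D-1}$. For any constant $c$, a constant number of applications of Lemma~\ref{lem_tools}(a) gives
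\[\frac{S_i}{N}\cdot G(r)\,G(r^D)\cdots G(r^{D^{c-1}})=\frac{S_i}{N}\cdot\frac{1-r^{D^c}}{1-r}=\frac{S_i}{Z_i}\bigl(1-r^{D^c}\bigr).\]
We use this in place of $S_i/Z_i$. Since $0\le r\le1-1/N$ and $D\ge\sqrt m$, the relative error is at most $\exp(-m^{c/2}/(5m))$. The precision of $T_N$ is $b=\poly(m)$. By Lemma~\ref{lem_stable}, for a large enough constant $c$, the output of $T_N$ changes by less than $2^{-b}$, so its sign is preserved. We move it to position $1$ by Lemma~\ref{lem_tools}(d).
\end{proof}

\begin{theorem}\label{thm_regular}
Let $L$ be recognizable by a non-uniform family of polynomial precision. If $x\in L\iff x0\in L$ for all words $x$, or if $L$ is regular, then $L$ is recognizable by a completely uniform transformer.
\end{theorem}
\begin{proof}
Let $X_m$ be as in the proof of Theorem~\ref{thm_compact}. By Lemmas~\ref{lem_glue} and~\ref{lem_short}, it suffices to simulate an array with the correct sign in position $1$ for all large $m$. In the first case, apply Lemma~\ref{lem_virtual} to $y(x)=x0^{4m-n}$, where $n=|x|$. Its $t$-th letter is the product of $x_{\min\{t,n\}}$ and the indicator of $t\le n$, so it is simulable.

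Now let $L$ be recognized by a deterministic automaton with $s$ states, and let $m\ge s$. For every $w\in\{0,1\}^s$, fix a decomposition $w=\alpha\beta\gamma$ such that $\beta$ is non-empty and $\alpha$ and $\alpha\beta$ lead to the same state ($\alpha$ and $\gamma$ may be empty). If $x$ begins with $w$, inserting copies of $\beta$ after $\alpha$ does not affect membership in $L$. Insert copies until the length first becomes at least $4m$. It is then $4m+\rho$ with $0\le\rho<s$. Call $(w,\rho)$ the \emph{type} of $x$. The number of types is constant.

For each type $(w,\rho)$, put $N=4m+\rho$, and define a word $y(x)$ of length $N$ for \emph{every} $x\in X_m$. For $t\le|\alpha|+N-n$, its $t$-th letter is the $t$-th letter of $\alpha\beta\beta\beta\ldots$. For larger $t$, it is $x_{t-N+n}$. These letters are simulable, using a table, a comparison, and a lookup at $\max\{1,t-N+n\}$. If $x$ has this type, then $y(x)$ is the word obtained above. So Lemma~\ref{lem_virtual} gives an array with the correct sign on all words of this type.

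Finally, the indicator of the type is simulable. We look up $x_1,\ldots,x_s$ and compare them with $w$. Given $w$, the number $\rho$ depends only on $m$ and $n$, so we look it up in a table at position $n$. Multiply the array of each type by the indicator of this type, and add up.
\end{proof}

For an arbitrary language, padding makes room for the encodings of all lengths.

\begin{theorem}\label{thm_pad}
Every language recognizable by a non-uniform family is recognizable by a completely uniform transformer with padding $M(n)=n^2$.
\end{theorem}
\begin{proof}
Let $T_n$ have the positional encoding $p_n$. For a power of two $m\ge4$, let $X_m$ consist of the words $x^M$ with lengths in $[2m,4m)$. On such a word, $n=|x|=\max_j\lfloor\sqrt j\rfloor$ is simulable. For all $n$ and all $i\le n$, store in tables the weights of $T_n$ at position $n$, and the vector $p_n(i)$ at position $(n-1)^2+i$. Position $i$ looks up the entries at $n$ and at $(n-1)^2+\min\{i,n\}$. Now run $T_n$, multiplying by its weights with Lemma~\ref{lem_tools}(a) and restricting attention to the first $n$ positions with Lemma~\ref{lem_tools}(e). Apply Lemmas~\ref{lem_glue} and~\ref{lem_short}.
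\end{proof}

In a decoder, an early position cannot fetch anything from a later one. Instead, later positions will redo the work of the early ones and catch up with the input, as in the global rebuilding of data structures~\cite{overmars}.

\begin{theorem}\label{thm_mask}
Suppose that there are decoders $T_1,T_2,\ldots$ of the same shape such that $T_N$ is correct for $L$, and has precision $\poly(N)$, on all words of length at most $N$. Then a single decoder is correct for $L$ on all words.
\end{theorem}
\begin{proof}
Composition and limit remain valid for decoders, and for letters consisting of four bits. So do items (a)--(d) of Lemma~\ref{lem_tools}, with $j\le i$ and $t_i\le i$, provided that the results are replaced by $0$ in the first $m$ positions and that $v$ in (b) vanishes there. Indeed, \eqref{eq_sum} only needs position $1$ to be visible, and the proof of (a) only needs the first $m$ positions to be visible. In the first $m$ positions, we apply $\cut$ with a large table before passing to the limit.

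For a power of two $m\ge4$, we treat the lengths $n\in(4m,8m]$ using only the positions in the block $(2m,8m]$. Give each of them four slots. The first $m$ positions of the block stay empty. The virtual positions $1,\ldots,4m$ fill the slots of the next $m$ positions in order, so that $t$ is placed in position $3m+\lceil t/4\rceil\ge t$. A virtual position $t>4m$ is placed in the first slot of position $t$.

Assume for the moment that the positions before the block are absent and that the slot of $t$ receives $x_t$ as input. We simulate $T_{8m}$ as in Lemma~\ref{lem_virtual}, with $N=8m$ and one change. A query in slot $s$ attends directly to the slots $s'\le s$. For $s'>s$, it attends to a copy of slot $s'$ shifted one position to the right, which we get by Lemma~\ref{lem_tools}(d). Thus the virtual position $t$ sees exactly the virtual positions $1,\ldots,t$. We obtain one scheme and, for every $m$, an encoding of the block with which position $n$ outputs the correct sign for all $n\in(4m,8m]$.

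We now remove the two assumptions. Split the numbers $m$ into two tracks as in Lemma~\ref{lem_glue}. The blocks of one track are disjoint, and we run the scheme once for each track, on separate coordinates. The slot of $t$ lies in a position $i\ge t$, so it can fetch $x_t$ with the logits $3(2tj-j^2)$, where $t$ comes from the positional encoding. More than $0.9$ of the attention goes to $j=t$, and a ReLU network rounds the result to $x_t$ exactly.

Next, in every layer of the scheme, add a number $H_m$ to the logits of all keys in the block of $m$. Because of the mask, the vectors in earlier positions do not depend on $H_m$. By induction over the layers, as $H_m\to\infty$, the computation in the block tends to the one in which the earlier positions are absent. Choose the numbers $H_m$ in increasing order of $m$, each large enough to preserve the signs.

Finally, a position $n\in(4m,8m]$ keeps the output of the track of $m$. It switches off the other track by $\cut$, with a bound taken from its positional encoding. Lemma~\ref{lem_short} takes care of the short words.
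\end{proof}

\section{Lower bounds}
For a shape $S$, let $K_S(N)$ be the number of different sets
\begin{equation}\label{eq_set}
\{x:|x|\le N,\ T(x)>0\},
\end{equation}
where $T$ ranges over all transformers of shape $S$. Polynomial bounds on the VC dimension of real-valued transformers appear in~\cite{dooley,pasten}. We need the following form.

\begin{lemma}\label{lem_km}
For every shape $S$, we have $\log K_S(N)=O(N^7)$.
\end{lemma}
\begin{proof}
We use the bound of Karpinski and Macintyre~\cite{km}, as stated in~\cite[Theorem 8.14]{ab}. Let $h(\theta,x)\in\{0,1\}$, where $\theta\in\mathbb{R}^W$, be computed in at most $t$ steps, each of which is an arithmetic operation, an evaluation of $\exp$, or a branch on a comparison. Then the class of functions $h(\theta,\cdot)$ has VC dimension $O(W^2t^2)$.

In our case, $\theta$ consists of the weights and of $p(1),\ldots,p(N)$. So $W=O(N)$ and $t=O(N^2)$, and the VC dimension is $O(N^6)$. There are fewer than $2^{N+1}$ words, and the claim follows from the Sauer--Shelah lemma.
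\end{proof}

\begin{theorem}\label{thm_sep}
There exists a language that is recognizable with a length-dependent positional encoding, but not by a completely uniform transformer, even with any padding $M(n)\le n^{9/8}$.
\end{theorem}
\begin{proof}
The plan is to take a shape for which $K_S(N)$ grows almost as fast as possible, and to run an independent transformer of this shape at each of the lengths $N+1,\ldots,2N$.

Let $c$ be the infimum of all $\gamma$ such that $\log K_S(N)=O(N^\gamma)$ for every shape $S$, with a constant depending on $S$. We have $c\le7$ by Lemma~\ref{lem_km}. We have $c\ge1$ because, by Lemma~\ref{lem_fn}, one shape can accept any set of lengths. Put $\varepsilon=1/100$. By the definition of $c$, there is a shape $A$ such that
\begin{equation}\label{eq_A}
\log K_A(N)\ge N^{c-\varepsilon}\qquad\text{for infinitely many }N,
\end{equation}
while $\log K_S(N)=O(N^{c+\varepsilon})$ for every $S$.

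For a word $w$, let $t(w)=\max\{1,\max_j(jw_j)-1\}$. Thus $t(x10\ldots0)=|x|$. Take any transformers $T_1,T_2,\ldots$ of shape $A$ such that $T_n$ does not vanish on words of length at most $n$, and define
\begin{equation}\label{eq_L}
L=\{w:T_{|w|}(w_1\ldots w_{t(w)})>0\}.
\end{equation}
We claim that $L$ is recognizable with a length-dependent positional encoding. Use the sets $X_n=\{0,1\}^n$ for $n\ge4$. The number $t(w)$ is simulable by Lemma~\ref{lem_tools}(a) and (c). As in the proof of Theorem~\ref{thm_compact}, so is the computation of $T_n$, where we restrict attention to the first $t(w)$ positions by Lemma~\ref{lem_tools}(e). Hence one scheme, with a separate encoding for each $n$, is correct on all words of length at least $4$. Lemma~\ref{lem_short} gives the claim.

It remains to choose the $T_n$. For a language $L'$ and a number $N$, define the \emph{profile} of $L'$ at $N$ as the tuple of sets
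\[\{x:|x|\le N,\ x10^{n-|x|-1}\in L'\},\qquad n=N+1,\ldots,2N.\]
For the language \eqref{eq_L}, the set with index $n$ is the set \eqref{eq_set} of $T_n$. It can be any of the $K_A(N)$ possible sets: subtracting a small positive constant from the output makes $T_n$ non-zero on words of length at most $n$ and does not change \eqref{eq_set}. So by choosing $T_{N+1},\ldots,T_{2N}$ we can obtain $K_A(N)^N$ profiles. For $N$ as in \eqref{eq_A}, the logarithm of this number is at least $N^{c+1-\varepsilon}$.

On the other hand, let $L'$ be recognized by a transformer $T$ of shape $S$ with a padding $M(n)\le n^{9/8}$. Put $R=\lfloor(2N)^{9/8}\rfloor$. The profile of $L'$ at $N$ is determined by $M(1),\ldots,M(2N)$ and by the set of words of length at most $R$ on which $T$ is positive. Hence the logarithm of the number of such profiles is at most
\[2N\log R+\log K_S(R)=O\bigl(N\log N+N^{9(c+\varepsilon)/8}\bigr)=o(N^{c+1-\varepsilon}).\]
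Here we used $c\ge1$ and
\[\frac98(c+\varepsilon)\le c+\frac78+\frac98\varepsilon<c+1-\varepsilon.\]

So for every shape $S$ there are arbitrarily large $N$ for which some choice of $T_{N+1},\ldots,T_{2N}$ gives a profile that is impossible for $S$. Enumerate all shapes, and make such a choice for each of them, on pairwise disjoint intervals $(N,2N]$. Let all remaining $T_n$ output $-1$. The language \eqref{eq_L} is as required.
\end{proof}

If the first-order theory of the real exponential field is decidable, then all choices made after $A$ is fixed can be made effectively, with rational parameters in the $T_n$. In this case, the language is decidable. See Pasten, Kozachinskiy and Rojas~\cite{pasten} for this kind of diagonalization and for the status of the hypothesis.

Under a very weak bound on the precision, the count becomes sharp, and one layer is enough for the separation.

\begin{lemma}\label{lem_count}
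Fix a shape, and let $D$ be a set of words of length at most $M$. The transformers of this shape that have precision $b$ on $D$ produce at most $2^{O(M\log(|D|Mb))}$ sign patterns on $D$.
\end{lemma}
\begin{proof}
We first replace the exponential by a rational function, as in~\cite{cmv}. For an integer $r\ge1$, let $P(t)=\sum_{k\le6r}t^k/k!$. Then
\[0\le1/P(t)-e^{-t}\le2^{-r}\qquad\text{for all }t\ge0.\]
Indeed, for $t\ge r$ we have $P(t)\ge\sum_{k\le r}\binom rk=2^r$. For $t\le r$, the difference is at most $(e^t-P(t))/e^t\le t^{6r+1}/(6r+1)!\le(e/6)^{6r+1}\le2^{-r}$.

In each softmax, with logits $s_j$ and $\mu=\max_js_j$, use weights proportional to $1/P(\mu-s_j)$ instead of $e^{s_j-\mu}$. Both normalizing sums are at least $1$, so the attention weights change by at most $2M2^{-r}$ in $\ell_1$. By Lemma~\ref{lem_stable}, for some $r=O(b+\log M)$, this preserves the signs on $D$ of every transformer with precision $b$.

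We count the sign patterns of the modified transformer over all values of its $W=O(M)$ real parameters, following~\cite{bmm}. By Warren's theorem~\cite{warren}, in the form of~\cite[Corollary 2.1]{gj}, any $s\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta s/W)^W$ sign vectors in $\{-,0,+\}^s$.

The computation on all words of $D$ consists of $O(1)$ rounds. Each round asks for the signs of $O(|D|M^3)$ quantities, which are differences of logits, inputs of ReLUs, or final outputs. Fix the answers in the previous rounds. On the set of parameters that give these answers, the quantities of the current round are fixed rational functions with non-vanishing denominators. Their degrees are $(2Mr)^{O(1)}$, since each of the constantly many steps multiplies the degree by $O(Mr)$. The sign of a fraction is the sign of the product of its numerator and denominator. Therefore, the current round has at most $(2|D|Mr)^{O(W)}$ outcomes. Multiplying over the rounds gives the lemma.
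\end{proof}

\begin{theorem}\label{thm_quadratic}
There exists a language $L$, recognizable in one layer with a length-dependent positional encoding, with the following property. Suppose that a completely uniform transformer recognizes $L$ with a non-decreasing padding $M$, and has precision $b(N)$ on $\{x^M:|x|\le N\}$. Then
\[M(N)\cdot\bigl(N+\log b(N)\bigr)=\Omega(N^3).\]
In particular, without padding it needs precision $2^{\Omega(N^2)}$, and with precision $2^{O(N)}$ it needs padding $\Omega(N^2)$.
\end{theorem}
\begin{proof}
For each $n$, let $k=\lfloor(n-1)/2\rfloor$, and choose $v_1,\ldots,v_k\in\{0,\ldots,2^k-1\}$ uniformly at random. All these choices, for all $n$, are independent. Put $v_{k+j}=-2^{j-1}$ for $j=1,\ldots,k$, put $v_j=0$ for $2k<j<n$, and put $v_n=1/3-\sum_{j<n}v_j$. With the positional encoding $v_j$ as the value and with the logits $x_j\ln2$, one layer computes
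\[\frac{\sum_j(1+x_j)v_j}{\sum_j(1+x_j)}.\]
The numerator is never an integer, so this defines a language $L$. A word with $x_n=0$ belongs to $L$ if and only if
\[\sum_{j\le k}v_jx_j\ \ge\ \sum_{j\le k}2^{j-1}x_{k+j}.\]
Taking words with a single $1$ among the first $k$ letters, we see that $L$ determines $v_1,\ldots,v_k$. For large $N$, we have $\sum_{n\le N}\lfloor(n-1)/2\rfloor^2\ge N^3/13$. Hence the restriction of $L$ to lengths at most $N$ equals any given set with probability at most $2^{-N^3/13}$.

Fix a shape and $\delta\in(0,1)$. We count the restrictions that this shape can recognize with $M(N)(N+\log b)\le\delta N^3$. Since $M(N)\le N^2$, there are at most $N^{2N}$ choices of $M(1),\ldots,M(N)$. For each of them, apply Lemma~\ref{lem_count} with the largest admissible $b$ and with $|D|<2^{N+1}$. This gives $2^{O(\delta N^3)}$ restrictions, where the constant depends only on the shape. For small enough $\delta$, the restriction of $L$ is among those counted with probability $2^{-\Omega(N^3)}$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $N$. As there are countably many shapes, almost every $L$ is as required.
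\end{proof}

The same argument limits how far one can go from parity to other permutation-invariant languages, all of which are recognizable with a length-dependent encoding~\cite[Proposition 4.4]{dooley}. Apply Lemma~\ref{lem_count} to the $\Theta(N^2)$ words $1^k0^{n-k}$ with $n\le N$, and choose their labels at random. It follows that, for almost every permutation-invariant language, a completely uniform transformer would need precision $2^{\Omega(N)}$ on the words of length at most $N$.

\end{document}
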